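# A Short Proof of the Chen–Herman Finite Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential feasibility algorithm can save work by setting aside each constraint that it finds satisfied, and returning to the full list only when no constraint is left. Chen and Herman proved that this rule reaches a feasible point in finitely many steps under three assumptions: the class of problems is closed under taking subproblems, the update can be restarted at any step, and the iteration is finitely convergent under repetitive control. We give a short direct proof. One application of the last assumption, to the constraints that are selected infinitely often, shows that under any control whatsoever only finitely many steps find a violated constraint. The theorem follows at once. We also show by an example that the restart assumption has to be understood in the form in which the original proof uses it.

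**Categories and Subject Descriptors:** G.1.0 [NUMERICAL ANALYSIS]: General—*Numerical algorithms*; G.4 [MATHEMATICAL SOFTWARE]: *Algorithm design and analysis*

**General Terms:** Algorithms; Theory

**Additional Key Words and Phrases:** ART3; feasibility problem; finite convergence; repetitive control

## 1. INTRODUCTION

Throughout, $\mathbb{Z}_{\geq}$ is the set of nonnegative integers and $\mathbb{R}^N$ carries the Euclidean norm. Our subject is the main result of [Chen and Herman 2010], which is Theorem 4.3 there. We begin with the definitions needed to state it. They come from that paper, except that we describe an execution by the recurrence that it satisfies.

A *problem* is a nonempty finite set $G$ of functions $g:\mathbb{R}^{N_G}\to\mathbb{R}$, called *constraints*. Their number is $M_G$. A point $x$ is *feasible* for $G$ if $g(x)\leq 0$ for all $g\in G$. A set $\mathbb{G}$ of problems is *closed* if it contains every nonempty subset of each of its members.

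A *cyclic sequential algorithm* $A$ on $\mathbb{G}$ is specified by two kinds of data. Each $G\in\mathbb{G}$ has a nonempty set $Z_{\mathbb{H}}(G)$ of allowed initial *auxiliary states*, which hold parameters such as step sizes. A nonempty set $Z_4(H,k,x,g)$ gives the points to which $x$ may be moved at step $k$, in state $H$, if it violates $g$. (Any dependence of this set on $G$ can be recorded in $H$.) A *$G$-path* consists of a state $H\in Z_{\mathbb{H}}(G)$, a *control sequence* $(g^k)_{k\in\mathbb{Z}_{\geq}}$ in $G$ and a *solution sequence* $(x^k)_{k\in\mathbb{Z}_{\geq}}$ in $\mathbb{R}^{N_G}$, with $x^0$ arbitrary and

$$
\begin{cases}
x^{k+1}=x^k, & \text{if } g^k(x^k)\leq 0,\\
x^{k+1}\in Z_4(H,k,x^k,g^k), & \text{if } g^k(x^k)>0.
\end{cases}
\tag{1}
$$

In the second case we call step $k$ a *correction*, whether or not the point actually moves.

The data are required to have the following *restart property*. If $G,R\in\mathbb{G}$, $R\subseteq G$, $H\in Z_{\mathbb{H}}(G)$ and $l\in\mathbb{Z}_{\geq}$, then there is an $H'\in Z_{\mathbb{H}}(R)$ such that

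$$
Z_4(H',k,x,g)=Z_4(H,l+k,x,g),\quad\text{for all } k\in\mathbb{Z}_{\geq},\ x\in\mathbb{R}^{N_G},\ g\in R.
\tag{2}
$$

This is condition (14) of [Chen and Herman 2010] in the form in which it is used there: the proof of their Theorem 4.1 starts the algorithm on a subproblem in the shifted state. The printed condition does not say that this state is an allowed initial one. Subsection 2.3 shows that the theorem is false without that understanding.

The same data give several algorithms, which differ only in their controls. The algorithm $A^0$ permits every control sequence. The algorithm $A$ itself chooses any ordering of $G$ and runs through it periodically. The algorithm $A^+$ maintains a list $F$ as follows.

```
1. Choose H, x^0 and an ordering F^0 of G;  k ← 0
2. Repeat
3.     F ← F^0
4.     Repeat
5.         Remove the first element of F and call it g^k
6.         Choose x^(k+1) according to (1)
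7.         If step k is a correction, append g^k to F
8.         k ← k + 1
9.     Until F is empty
```

One execution of lines 3–9 is a *round*.

A control sequence is *repetitive* if every element of $G$ occurs in it infinitely often. It is *almost cyclic* if, for some $C$, every $C$ consecutive terms include all of $G$. An algorithm is *finitely convergent* if, for every $G\in\mathbb{G}$, the solution sequence of each of its $G$-paths is eventually constant at a point feasible for $G$. It is finitely convergent *under repetitive* (or *almost cyclic*) *control* if this holds for those of its paths that have such a control sequence.

The theorem of Chen and Herman says that if $\mathbb{G}$ is closed and $A^0$ is finitely convergent under repetitive control, then $A^+$ is finitely convergent. The difficulty is that a round might never end, so that the constraints set aside in it would never be examined again. The original proof, which is the only one of the general theorem known to us, reproduces an endless round as a path of the cyclic algorithm on a subproblem and derives a contradiction. We keep its idea of restarting on a subproblem, but we choose the subproblem in a way that requires no analysis of the list.

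Our other ingredients also have precedents. Restricting attention to the operators that occur infinitely often is a standard device in the study of infinite products, such as those of [Elsner et al. 1992]. It appears in the proofs of [Athreya et al. 2018, Theorem 2.1] and [Kolobov et al. 2022, Proposition 4.4]. Treating the number of corrections separately from the feasibility of the final point is the plan of [Kolobov et al. 2022, Theorem 4.7], where the number of corrections of an overrelaxed method is shown to be finite by a distance estimate. Finite convergence of a particular subgradient method under controls that need not be almost cyclic is studied in [Censor et al. 2011].

The whole proof is contained in Sections 3 and 4 and relies on no outside result. Section 2 gives examples, and Section 5 treats the other convergence theorems of [Chen and Herman 2010].

## 2. ILLUSTRATIVE EXAMPLES

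The first two examples are those considered by Chen and Herman. The third explains our formulation of the restart property.

### 2.1 ART3

For the algorithm ART3 of [Herman 1975], each constraint has the form

$$
g(x)=\max\{l_g-\langle a_g,x\rangle,\ \langle a_g,x\rangle-u_g\},
$$

with $a_g\neq 0$ and $l_g\leq u_g$, and so describes a hyperslab. The closed problem set $\mathbb{G}_A$ consists of all problems of this form whose feasible set is not contained in a hyperplane.

If $t=\langle a_g,x\rangle<l_g$, then a correction moves $x$ parallel to $a_g$ to the point $x'$ for which

$$
\langle a_g,x'\rangle=\min\{2l_g-t,\ (l_g+u_g)/2\}.
\tag{3}
$$

Thus $x$ is either reflected in a bounding hyperplane or projected onto the central hyperplane. For $\langle a_g,x\rangle>u_g$, replace $(a_g,l_g,u_g)$ by $(-a_g,-u_g,-l_g)$. The update depends on neither $H$ nor $k$, so (2) holds. Here $A^0$ is called GART3, and $A^+$ is the algorithm ART3+ of [Herman and Chen 2008].

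### 2.2 MCSP

The closed problem set $\mathbb{G}_B$ consists of the problems whose constraints are convex and are all negative at some common point. An auxiliary state is any pair of real sequences $(\alpha_k)$, $(\varepsilon_k)$ such that $0<\liminf\alpha_k\leq\limsup\alpha_k<2$, the $\varepsilon_k$ are positive and decrease to zero, and $\sum_k\varepsilon_k=\infty$. A correction replaces $x$ by

$$
x-\alpha_k\frac{g(x)+\varepsilon_k}{\|v\|^2}\,v,
$$

where $v$ is any subgradient of $g$ at $x$. Deleting the first $l$ terms of both sequences gives the state $H'$ of (2). By [De Pierro and Iusem 1988], the corresponding $A^0$ is finitely convergent on $\mathbb{G}_B$ under almost cyclic control.

### 2.3 An Update That Cannot Be Restarted

On $\mathbb{R}$, let $\gamma_1(x)=-x$ and $\gamma_2(x)=1-x$, and let $\mathbb{G}$ consist of the three nonempty subsets of $\{\gamma_1,\gamma_2\}$. Let the auxiliary states be the nonnegative integers, but allow only $H=0$ initially. Define

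$$
Z_4(H,k,x,\gamma_1)=\{1\},\qquad
Z_4(H,k,x,\gamma_2)=
\begin{cases}
\{1\}, & \text{if } H+k=0,\\
\{-1\}, & \text{otherwise.}
\end{cases}
$$

The equality in (2) holds with $H'=H+l$, so the printed condition (14) of [Chen and Herman 2010] is met. However, $H'$ is not an allowed initial state if $l>0$.

This $A^0$ is finitely convergent under repetitive control. For a problem with one constraint, $x^1$ is feasible. For the problem with both, consider a step $k\geq 1$ that selects $\gamma_2$. Either $x^k$ is already feasible, or $x^{k+1}=-1$. In the latter case the point stays at $-1$ until $\gamma_1$ is next selected, and then it moves to the feasible point $1$.

Now start $A^+$ at $x^0=0$ with the ordering $(\gamma_1,\gamma_2)$. It sets $\gamma_1$ aside and then selects $\gamma_2$ forever, with $x^k=-1$ for all $k\geq 2$. Hence the requirement that $H'$ be an allowed initial state cannot be omitted.

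## 3. A BASIC IDEA FOR SIMPLIFYING THE PROOF

Every control sequence is eventually a repetitive control sequence for some subproblem. On a closed problem set, an assumption about repetitive controls therefore tells us something about all controls.

**THEOREM 3.1.** *Let $\mathbb{G}$ be a closed problem set and let $A$ be a cyclic sequential algorithm on $\mathbb{G}$, with the restart property (2). If $A^0$ is finitely convergent under repetitive control, then every path of $A^0$ has only finitely many corrections.*

**PROOF.** Take a $G$-path with state $H$, and let $R$ be the set of constraints that occur infinitely often in its control sequence. Since $G$ is finite, $R$ is nonempty and there is an $l$ such that $g^k\in R$ for all $k\geq l$. Since $\mathbb{G}$ is closed, $R\in\mathbb{G}$.

With the state $H'$ from (2), the sequences $(g^{l+k})_{k\in\mathbb{Z}_{\geq}}$ and $(x^{l+k})_{k\in\mathbb{Z}_{\geq}}$ satisfy (1), so they form an $R$-path of $A^0$. Its control is repetitive by the definition of $R$. Hence, for all large $k$, the point $x^k$ is feasible for $R$, and in particular $g^k(x^k)\leq 0$. ∎

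## 4. FINITE CONVERGENCE OF THE TRANSFORMED ALGORITHM

**THEOREM 4.1** [Chen and Herman 2010, Theorem 4.3]. *Let $\mathbb{G}$ be a closed problem set and let $A$ be a cyclic sequential algorithm on $\mathbb{G}$, with the restart property (2). If $A^0$ is finitely convergent under repetitive control, then $A^+$ is finitely convergent.*

**PROOF.** A $G$-path of $A^+$ satisfies (1), so it is a path of $A^0$. By Theorem 3.1, there is a $K$ such that no step $k\geq K$ is a correction. Each of these steps leaves the point at $x^K$ and shortens the list. The list therefore becomes empty and a new round begins. That round tests every constraint of $G$ at $x^K$ and makes no correction, so $x^K$ is feasible for $G$. ∎

To see what has been saved, recall the stages of the original proof.

1. The hypothesis on $A^0$ is used to show that $A$ is finitely convergent.
2. A path of $A^+$ is assumed to be nonrepetitive, and it is shown to end in a round whose list eventually only rotates.
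3. A path of $A$ with the same controls, points and ordered lists is constructed, which gives a contradiction.
4. The path of $A^+$, now known to be repetitive, is identified with a path of $A^0$, and the hypothesis is used a second time.

The identification in the last stage is immediate here merely because of our notation. The other savings come from the change of argument. We use the hypothesis once, we do not argue by contradiction, and we never need the cyclic control, the order of the list or the repetitiveness of $A^+$.

The argument also proves more. Under the same assumptions, a path with any control is finitely convergent to a feasible point if, and only if, whenever $x^k$ is infeasible some step $k'\geq k$ is a correction. Necessity is clear from (1). For sufficiency, apply the condition at a step beyond all the corrections, which exists by Theorem 3.1. This condition is a version, for a single path, of the *well matched* controls of [Kolobov et al. 2022]. It covers, for example, arbitrary reordering of the list after each step, and selection of a most violated constraint.

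## 5. COMPANION RESULTS

Nothing in this section is needed for Theorem 4.1. We include it so that the application to ART3+ and the other convergence theorems of [Chen and Herman 2010] can be checked without consulting that paper.

### 5.1 The Hypothesis for ART3

The next proof combines two known ideas. The first is that a sequence that never moves away from any point of a ball has finite length; see [Raik 1969] and [Bauschke et al. 2014, Fact 1]. The second is that reflections in hyperplanes through the limit preserve the distance to the limit. This goes back to [Motzkin and Schoenberg 1954], and Chen and Herman use it too.

**THEOREM 5.1** [Chen and Herman 2010, Theorem 3.1]. *On $\mathbb{G}_A$, GART3 is finitely convergent under repetitive control.*

**PROOF.** Rescaling, which changes neither the hyperslabs nor the updates, we may assume that $\|a_g\|=1$ for all $g\in G$. The feasible set is convex and lies in no hyperplane, so it contains a closed ball with some center $z$ and radius $\rho>0$.

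Consider a correction from $x$ to $x'$ for the constraint $g$, and put $t=\langle a_g,x\rangle$ and $t'=\langle a_g,x'\rangle$. By symmetry, assume that $t<l_g$. By (3), $t'>t$ and $(t+t')/2\leq l_g\leq\langle a_g,z\rangle-\rho$. Therefore

$$
\|x-z\|^2-\|x'-z\|^2
=2(t'-t)\left(\langle a_g,z\rangle-\frac{t+t'}{2}\right)
\geq 2\rho\,\|x'-x\|.
$$

Summing over the corrections gives $\sum_k\|x^{k+1}-x^k\|<\infty$, so $x^k$ tends to a limit $x^*$.

By (3), a correction that is not a reflection has length greater than $u_g-l_g\geq 2\rho$. Hence every sufficiently late correction is a reflection in a bounding hyperplane, and this hyperplane contains $(x^k+x^{k+1})/2$. These midpoints tend to $x^*$, while each of the finitely many bounding hyperplanes that miss $x^*$ is at a positive distance from it. So every sufficiently late correction is a reflection in a hyperplane through $x^*$.

It follows that $\|x^k-x^*\|$ is eventually constant, and hence eventually zero. Since every ART3 correction moves the point, the corrections cease. A repetitive control tests every constraint after that, so $x^*$ is feasible. ∎

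### 5.2 The Control Sequences

Let $A^{++}(i_0)$ be the variant of $A^+$ in which line 9 also ends the round once it has had more than $i_0$ steps.

**THEOREM 5.2** [Chen and Herman 2010, Theorems 4.4 and 4.6]. *Let $A$ be a cyclic sequential algorithm on any problem set $\mathbb{G}$, let $G\in\mathbb{G}$ and let $i_0>M_G$ be an integer. Every $G$-path of $A^{++}(i_0)$ has an almost cyclic control sequence. If $A^0$ is finitely convergent under almost cyclic control, then every such path is finitely convergent to a point feasible for $G$.*

**PROOF.** A round has at most $i_0+1$ steps, and its first $M_G$ steps select all of $G$. So every $i_0+M_G$ consecutive steps select all of $G$. The second claim follows because the path is also a path of $A^0$. ∎

**THEOREM 5.3** [Chen and Herman 2010, Theorem 4.1]. *Let $\mathbb{G}$ be closed and let $A$ be a finitely convergent cyclic sequential algorithm on $\mathbb{G}$, with the restart property (2). Then every path of $A^+$ has a repetitive control sequence.*

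**PROOF.** Every round begins by selecting all of $G$, so it suffices to show that every round ends. In an endless round the length of the list between steps is positive and nonincreasing, and so it is eventually constant. From then on every step is a correction, and the control runs periodically through the set $R$ of constraints on the list. By closedness and (2), this tail is an $R$-path of $A$. It must reach a point feasible for $R$, at which no correction is possible. This is a contradiction. ∎

The last two proofs are the arguments of Chen and Herman in condensed form, and we claim no new idea in them.

**COROLLARY 5.4.** *ART3+ is finitely convergent on $\mathbb{G}_A$. If $A$ is ART3 and $G\in\mathbb{G}_A$, or $A$ is MCSP and $G\in\mathbb{G}_B$, then every $G$-path of $A^{++}(i_0)$ with $i_0>M_G$ is finitely convergent to a point feasible for $G$.*

**PROOF.** The first claim follows from Theorems 5.1 and 4.1. The second follows from Theorem 5.2. Its hypothesis is supplied for ART3 by Theorem 5.1, since an almost cyclic control is repetitive, and for MCSP by the result of De Pierro and Iusem stated in Subsection 2.2. ∎

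## 6. CONCLUSIONS

For a restartable update on a closed problem set, finite convergence under repetitive control implies that every control produces only finitely many corrections. The theorem of Chen and Herman is an immediate consequence: once the corrections stop, $A^+$ empties its list and checks every constraint at the final point. The same reasoning applies to any control that cannot remain at an infeasible point forever without selecting a violated constraint. Like the original proof, it gives no bound on the number of steps.
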